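# Calibration by correlation from a single scan line

Claude

*Autonomous unpublished manuscript*

**Abstract**—A central camera can be calibrated from pixel similarities that are an unknown decreasing function of the angle between pixels. The known uniqueness results for the sphere assume that the pixels fill an open region. We ask what happens if they only fill a curve, such as one row of the image. We prove that the ranking of the pairwise angles determines a connected set with more than one point, up to rotation and reflection, if and only if the set does not lie on a circle. No smoothness is assumed. Unless it lies on a circle, such a set also cannot be embedded in the plane or the hyperbolic plane with the same ranking. The similarity only needs to be informative below some angle, provided the closure of the set contains no great-circle arc of that length. In the noiseless, continuous model, one off-center row therefore determines its own directions for an equidistant or equisolid fish-eye lens, while no row does for a pin-hole or central catadioptric camera.

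**Index Terms**—intrinsic camera calibration, ordinal embedding, observability, fish-eye cameras, metric transformations

## 1 INTRODUCTION

Nearby pixels of a moving camera record similar signals. Grossmann *et al.* [2] used this to calibrate a camera when the relation between similarity and angle is known. Censi and Scaramuzza [1] showed that the relation can be unknown: if the pixel directions fill a connected open subset of the visual sphere $\mathbb S^2$, the curvature of the sphere fixes even the field of view.

They also tested the center row of their cameras. That row lies on a great circle, and its scale cannot be recovered [1, Section 8]. This paper is about all the other rows. A curve has no intrinsic curvature, so the sphere can only reveal itself through the chords of the curve. These can be altered by bending the curve, and the unknown similarity function might absorb the change.

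*Uniqueness for open sets:* Following Shepard [3], uniqueness of ordinal embedding was proved for Euclidean domains in [4, 5], and for Euclidean sets with nonempty interior in [6]. The closest result to ours is that of Coda and Arias-Castro [7, Theorem 3.7], who treat subsets of spheres with nonempty interior. The results of [5–7] only compare pairs that share a point. We compare arbitrary pairs, as in [1], but need no interior.

*Other geometries:* Le Gouic [8] recovers the metric of a geodesic space from ordinal data. A curve with its ambient distance is generally not such a space. Tabaghi *et al.* [9] use ordinal statistics to distinguish spaces of constant curvature.

*Metric transformations:* Maps that change distances by a function were studied by Wilson [10]. Their images of the real line are the screw lines of von Neumann and Schoenberg [11]; see also Tingley [12]. Circles are the simplest examples.

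*Contribution:* We show that, among connected sets, circles are the only obstruction to recovering the scale. The analysis covers maps between any two simply connected surfaces of constant curvature, and similarities that are informative only at short range. The results are theoretical and concern noiseless data.

*Paper outline:* Section 2 states the problem. Section 3 shows when its hypothesis holds. Section 4 describes the symmetries and gives the main result. Section 5 applies it to cameras. Appendix A contains the proof of the main result.

## 2 PROBLEM FORMULATION

Let $\mathbb M$ and $\tilde{\mathbb M}$ be complete, simply connected surfaces of constant curvatures $\kappa$ and $\tilde\kappa$. A *circle* is a complete curve of constant geodesic curvature, so geodesics count as circles. On $\mathbb S^2$, circles are the plane sections.

**Problem 1.** Let $\mathcal S\subset\mathbb M$ be bounded and connected, with more than one point. Given $Y(x,y)=f(d(x,y))$ for all $x,y\in\mathcal S$, with $f$ unknown, recover $\mathcal S$.

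A competing solution consists of a map $\varphi:\mathcal S\to\tilde{\mathbb M}$ and a function $\tilde f$ with $Y=\tilde f(\tilde d)$. Here $\tilde d(x,y)$ denotes the distance between $\varphi(x)$ and $\varphi(y)$. We use only the following property of $\varphi$.

**Definition 2.** For $0<\rho\le\infty$, the map $\varphi$ is *$\rho$-isotonic* if, for all $x,y,x',y'\in\mathcal S$,
$$d(x,y)<\min\{\rho,\ d(x',y')\}\quad\Longrightarrow\quad \tilde d(x,y)\le\tilde d(x',y').$$

## 3 WHEN DO SIMILARITIES ORDER THE SHORT DISTANCES?

If $f$ and $\tilde f$ are nonincreasing and $f$ is strictly decreasing on $[0,\rho)$, then $\varphi$ is nonconstant and $\rho$-isotonic. Thus $\rho$ plays the role of the informative radius of [1]. Global monotonicity can fail [1, Example 3], but a weaker property is enough.

**Definition 3.** A continuous $f:[0,\pi]\to\mathbb R$ is *peaked* if it is strictly decreasing near $0$ and $f(r)<f(0)$ for all $r>0$.

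**Proposition 4.** *Let $\mathbb M=\tilde{\mathbb M}=\mathbb S^2$.*

1. *If $f$ and $\tilde f$ are peaked, then $\varphi$ is nonconstant and $\rho$-isotonic for some $\rho>0$.*
2. *Let the scene be a $C^1$ function $I$ on $\mathbb S^2$ that is not antipodally symmetric, and let the camera orientation $\mathbf R$ be uniform in $\mathrm{SO}(3)$. Then the luminance correlation is a peaked function of the distance.*

*Proof:* (1) Take $\varepsilon$ such that both functions decrease strictly on $[0,\varepsilon]$. Since $f(0)=\tilde f(0)$, there is $\rho<\varepsilon$ such that $f(\rho)$ exceeds all their values on $[\varepsilon,\pi]$. If $d(x,y)<\min\{\rho,d(x',y')\}$, then $\tilde d(x,y)<\varepsilon$ and $Y(x,y)>Y(x',y')$. Hence $\tilde d(x,y)<\tilde d(x',y')$.

(2) Normalize $I$ to mean $0$ and variance $1$. Let $s_t$ be a unit-speed great circle. The process $Z_t=I(\mathbf Rs_t)$ is stationary and $C^1$, and $f(r)=\mathbb E\{Z_0Z_r\}$. So $f$ is $C^2$, with $f'(0)=0$ and $f''(0)=-\mathbb E\{\dot Z_0^2\}<0$. If $f(r)=1$, then $I$ agrees on all pairs at distance $r$. For $0<r<\pi$ this makes $I$ constant, and for $r=\pi$ it is antipodal symmetry. ∎

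## 4 OBSERVABILITY ANALYSIS

We first describe two symmetries of thin sensors on $\mathbb S^2$, in addition to the isometries.

*Bending:* Suppose that $\mathcal S$ lies on a circle. A similarity of $\mathbb R^3$ takes this circle to a circle of $\mathbb S^2$ with a different radius. All chords are scaled by one factor, so the ranking is preserved and the angles are not.

*Folding:* Take a geodesic segment of length $\rho<\pi$. At each end attach a short segment that deviates by $45^\circ$ from the outward direction. Reflect one of these two in the geodesic. Only the distances between the two short segments change, and they are at least $\rho$ before and after. If $f$ is constant beyond $\rho$, the data do not change.

*Main result:* Only sets on a circle lose their scale. Any other ambiguity requires a geodesic segment of length $\rho$.

**Theorem 5.** *Let $\mathcal S\subset\mathbb M$ be bounded, connected, and not contained in a circle. Let $\varphi:\mathcal S\to\tilde{\mathbb M}$ be nonconstant and $\rho$-isotonic. Then:*

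- *There is $\lambda>0$ such that $\kappa=\lambda^2\tilde\kappa$, and $\tilde d(x,y)=\lambda\,d(x,y)$ whenever $d(x,y)<\rho$.*
- *If the closure of $\mathcal S$ contains no geodesic segment of length $\rho$ (in particular, if $\rho=\infty$), then $\varphi$ extends to a map $\mathbb M\to\tilde{\mathbb M}$ that multiplies all distances by $\lambda$.*

*Proof:* See Appendix A. ∎

The sign of the curvature is therefore observable. For $\mathbb M=\tilde{\mathbb M}=\mathbb S^2$ we have $\lambda=1$, which gives Table 1.

**Table 1: Connected sensors on $\mathbb S^2$**

| sensor | angles below $\rho$ | directions up to isometry |
|---|---|---|
| on a circle | not observable | not observable (bending) |
| not on a circle; closure contains a segment of length $\rho$ | observable | can fail (folding) |
| all others | observable | observable |

## 5 CAMERA CALIBRATION RESULTS

*One row of the image:* Consider a radially symmetric camera. A pixel at distance $t$ from the image center looks at an angle $\theta(t)\in[0,\pi)$ from the axis, where $\theta$ is continuous and strictly increasing. The row $\{(x,y_0):|x|\le x_1\}$ has directions
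$$\Big(\frac{x\sin\theta}{t},\ \frac{y_0\sin\theta}{t},\ \cos\theta\Big),\qquad t=\sqrt{x^2+y_0^2}.$$
The center row, $y_0=0$, always lies on a great circle.

**Corollary 6.** *Let $y_0\neq0$. The ranking of the angles within the row fails to determine its directions, up to isometry, if and only if there are constants $a,b$ such that, along the row,*
$$t=\frac{\sin\theta}{a\cos\theta+b}.\tag{1}$$
*For an equidistant lens ($t\propto\theta$) or an equisolid lens ($t\propto\sin(\theta/2)$), every off-center row is determined. For these lenses it is enough to know that the similarity function is peaked.*

*Proof:* By Theorem 5 and bending, the row is undetermined exactly when it lies in a plane. That plane is unique, so it is invariant under $x\mapsto-x$. It is not the plane $x=0$, so its equation involves only the last two coordinates. Since $\theta$ is not constant, the equation reads $\sin\theta/t=a\cos\theta+b$. Conversely, this equation puts the row in a plane.

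Neither $\sin\theta/\theta$ nor $\cos(\theta/2)$ is affine in $\cos\theta$ on an interval. For the two lenses, the row is thus a nonplanar analytic curve, and contains no geodesic segment. Proposition 4 and Theorem 5 apply. ∎

Equation (1) contains the unified model of Geyer and Daniilidis [13], which describes pin-hole and central catadioptric cameras. For these cameras no single row suffices. Note that the competing solutions in Corollary 6 need not come from any lens model.

*Finitely many pixels:* A finite sensor is subject to the "wiggling" of [1]. This uncertainty vanishes as the pixels become dense on the curve. The compactness argument follows [4, 5].

**Corollary 7.** *Let finite sets $\mathcal S_n\subset\mathbb S^2$ converge in Hausdorff distance to a compact connected set $\mathcal S$ not contained in a circle. Let $\varphi_n:\mathcal S_n\to\mathbb S^2$ be nonconstant and $\infty$-isotonic. Then*
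$$\min_{O\in\mathrm O(3)}\ \max_{x\in\mathcal S_n}d(\varphi_n(x),Ox)\to0.$$

*Proof:* It suffices to treat subsequences along which $D_n=\operatorname{diam}\varphi_n(\mathcal S_n)$ converges. If $D_n\to0$, express $\varphi_n$ in normal coordinates at an image point and divide by $D_n$. This gives maps into the unit disc, with rescaled distances distorted by $o(1)$. In either case the target is a fixed compact set.

Given $\varepsilon>0$, choose $N$ such that any $N$ target points include two within $\varepsilon$. For some $\eta>0$ and all large $n$, the set $\mathcal S_n$ has $N$ points at least $\eta$ apart. By isotonicity, points closer than $\eta$ have images within $\varepsilon+o(1)$.

The Arzelà–Ascoli argument now gives a uniform subsequential limit on $\mathcal S$, which is nonconstant and $\infty$-isotonic. Theorem 5 excludes the planar target, and shows that the limit is an isometry. ∎

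## 6 CONCLUSIONS

Calibration by correlation does not need a two-dimensional sensor. When the full ranking is available, a connected sensor is observable exactly when it does not lie on a circle. For a radially symmetric camera, one off-center row suffices exactly when the lens departs from (1) along it.

*Future work:* Corollary 7 gives no rate, and we have not studied noise. It would be useful to relate the attainable accuracy to the distance between the row and the nearest circle.

## APPENDIX A: PROOF OF THEOREM 5

A *continuum* will mean a compact connected set with more than one point. We use three standard facts.

**(F1)** In a continuum, every neighborhood of a point contains a continuum through that point. Every component of a proper closed subset meets the boundary of that subset [14, Chapter V].

**(F2)** Two infinite subsets of $\mathbb M$ cannot have all their cross distances equal, because distinct circles meet in at most two points.

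**(F3)** If $\kappa\ne\tilde\kappa$, a map between small balls that preserves polar coordinates changes the distance of every pair not collinear with the center. Indeed, the map toward the larger curvature strictly shortens nonradial segments.

Write the metric in polar coordinates as $dr^2+J(r)^2d\alpha^2$. Put $T=J'/J$ and $u(r)=\int_0^rJ$. Then
$$J'=1-\kappa u,\qquad J^2=2u-\kappa u^2,\qquad -T'=J^{-2}=T^2+\kappa.$$
Tildes denote the corresponding quantities in the image.

### A-1 The transfer function

The map $\varphi$ is uniformly continuous. Indeed, by Definition 2, a small ball of $\mathcal S$ has bounded image. The ball is infinite, so for each $\varepsilon>0$ it contains $x'\ne y'$ with $\tilde d(x',y')<\varepsilon$. Then $\tilde d<\varepsilon$ whenever $d<\min\{\rho,d(x',y')\}$.

The extension of $\varphi$ to the closure is still $\rho$-isotonic. We may therefore assume that $\mathcal S$ is a continuum. We also replace $\rho$ by $\min\{\rho,\operatorname{diam}\mathcal S\}$; Section A-5 accounts for this change.

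**Lemma A-1.** *There is a continuous, strictly increasing $g$ on $[0,\rho)$ such that $\tilde d=g(d)$ when $d<\rho$, and $\tilde d\ge\sup g$ otherwise.*

*Proof:* Suppose that two pairs at distance $r<\rho$ have image distances $a<b$. The open set $\{a<\tilde d<b\}$ is nonempty, because $\mathcal S\times\mathcal S$ is connected. Isotonicity forces $d=r$ on it, contrary to (F1) and (F2). So $g$ is well defined and nondecreasing, and the last assertion holds. It is continuous because the values of $\tilde d$ form an interval.

If $g$ were constant on an interval, $\tilde d$ would be constant on a product of two continua. By (F2), one of them would map to a point. Then $g$ would vanish near $0$, and $\varphi$ would be constant. ∎

Sections A-2 and A-3 prove that one of the following holds.

- **(I)** For some $\lambda>0$, we have $g(r)=\lambda r$ near $0$ and $\kappa=\lambda^2\tilde\kappa$.
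- **(II)** Some circular arc in $\mathcal S$ is mapped at constant speed onto a circular arc.

For this we restrict to a continuum $K\subset\mathcal S$ of diameter less than $\rho$, such that $K$ and $\varphi(K)$ lie in small convex balls. There $\varphi$ is a homeomorphism, and its inverse has transfer function $g^{-1}$. Both alternatives are symmetric, so we may exchange $K$ and $\varphi(K)$.

### A-2 From connected sets to smooth arcs

Given a base point $x\in K$, let $\xi_y$ be the unit vector at $x$ pointing to $y$. Let $\tilde\xi_y$ be the unit vector at $\varphi(x)$ pointing to $\varphi(y)$. A *tangent direction* is a limit of $\xi_y$ along a sequence $y\to x$ in $K$. A *corner* is a point with two independent tangent directions.

A *tame arc* is, in a smooth chart, the graph of an everywhere differentiable function on an open interval, such that each tangent line makes an angle less than $\pi/4$ with all chords from its point.

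**Lemma A-2.** *A continuum without corners contains a tame arc.*

*Proof:* Work in a conformal chart. For a direction of rational slope and an integer $j$, consider the points $x$ such that all chords from $x$ shorter than $1/j$ have slope at most $1/10$ in absolute value relative to that direction. These countably many closed sets cover the continuum. By Baire's theorem and (F1), one of them contains an arbitrarily small continuum. This is a Lipschitz graph over an interval, and it is differentiable because it has no corners. ∎

*First variation:* Suppose that $\varphi(K)$ is not in a geodesic, and that $d(x,\cdot)$ is constant on no continuum in $K$. Call $y\neq x$ *good* if $g$ has a finite derivative at $r=d(x,y)$. Since $g$ is differentiable almost everywhere, good points are dense.

Choose two good points whose images are not collinear with $\varphi(x)$. The distances to these images are smooth coordinates near $\varphi(x)$. Hence $\varphi$ is locally the restriction of a map that is differentiable at $x$. Call its derivative $L$.

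If $x_j\to x$ with tangent direction $v$, then for every $y\ne x$,
$$\frac{d(x_j,y)-r}{d(x_j,x)}\to-\langle v,\xi_y\rangle,\qquad
\frac{g(d(x_j,y))-g(r)}{d(x_j,x)}\to-\langle Lv,\tilde\xi_y\rangle.\tag{2}$$
Moreover, $g(r)/r=|L\xi_y|+o(1)$ as $y\to x$.

**Lemma A-3.** *If neither $K$ nor $\varphi(K)$ contains a tame arc, then (I) holds.*

*Proof:* Neither set contains a circular arc, so the first variation formulas hold at every point. By Lemma A-2, $K$ has a corner $x$. Applying (2) to two independent tangent directions gives
$$L^{\mathsf T}\tilde\xi_y=g'(r)\,\xi_y\quad\text{for all good }y.\tag{3}$$

For each $y$, some tangent direction has $\langle v,\xi_y\rangle\ne0$, so (2) excludes $g'(r)=+\infty$. By de la Vallée Poussin's theorem, the singular part of a continuous monotone function is carried by the points where its derivative is infinite [15, Chapter IV, §9]. Thus $g$ is absolutely continuous on the range of $d(x,\cdot)$.

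The map $L$ is invertible. Otherwise the range of $L^{\mathsf T}$ is tangent to a geodesic through $x$. Take a continuum in $K$ disjoint from that geodesic. By (3), $g'=0$ almost everywhere on its interval of distances from $x$, which contradicts strict monotonicity.

By density, $L^{\mathsf T}\tilde\xi_y$ is parallel to $\xi_y$ for all $y\neq x$. Letting $y\to x$ shows that every tangent direction is an eigenvector of $L^{\mathsf T}L$. The limit points of $g(r)/r$ at $0$ are therefore singular values of $L$. They form an interval, so there is only one, say $\lambda$. Every tangent direction then has eigenvalue $\lambda^2$, and $L^{\mathsf T}L=\lambda^2\,\mathrm{Id}$.

Now (3) gives $g(r)=\lambda r$ and $\tilde\xi_y=L\xi_y/\lambda$. After rescaling, $\varphi$ preserves polar coordinates about $x$, as well as small distances. Fact (F3) gives (I). ∎

**Lemma A-4.** *Suppose that $K$ or $\varphi(K)$ contains a tame arc. Then (I) or (II) holds, or $\varphi$ maps some $C^\infty$ arc at constant speed onto a $C^\infty$ arc.*

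*Proof:* We may take $K$ to be the tame arc. If a subarc maps into a geodesic, exchange roles and take $K$ to be that geodesic segment. If again a subarc maps into a geodesic, then $g$ is additive near $0$, and (II) holds. So assume that no subarc maps into a geodesic.

The first variation formulas then hold at every $x$. They give $\lambda:=\lim_{r\to0}g(r)/r=|Lv|$, where $v$ is the unit tangent. If $\lambda=0$, then $\varphi$ has zero derivative along the whole arc, which is impossible. Rescale so that $\lambda=1$. Since $\langle v,\xi_y\rangle\ne0$, (2) shows that every $y\neq x$ is good, and that
$$g'(d(x,y))=\frac{\langle Lv,\tilde\xi_y\rangle}{\langle v,\xi_y\rangle}.\tag{4}$$

Suppose first that $g'=1$ at all these distances. By (4), the angles $\alpha(y)$ and $\tilde\alpha(y)$ between the tangent line and the chord agree up to sign. They tend to $0$ as $y\to x$, and they do not vanish identically. On some subarc they are therefore nonzero and nonconstant, with a fixed relative sign. Fact (F3) gives (I).

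Otherwise, choose $x,y_1,y_2$ with noncollinear images and $g'(d(x,y_1))\ne1$. Near $x$, parametrize the arc by its graph coordinate as $\gamma(\tau)$, and put $\tilde\gamma=\varphi\circ\gamma$. With base point $\gamma(\tau)$, define a linear map $L_\tau$ by
$$L_\tau^{\mathsf T}\tilde\xi_{y_i}=g'\big(d(\gamma(\tau),y_i)\big)\,\xi_{y_i},\qquad i=1,2.$$
By (4), $\dot{\tilde\gamma}=L_\tau\dot\gamma$. Applying (4) with base point $y_i$ instead shows that $L_\tau$ is a smooth function of the positions $(\gamma(\tau),\tilde\gamma(\tau))$.

Near $x$, the map $L_\tau$ is not an isometry. So $|L_\tau\dot\gamma|^2=|\dot\gamma|^2$ is a nontrivial equation $a_2p^2+a_1p+a_0=0$ for the slope $p$ of the graph. Its coefficients are smooth functions of the positions. On some subinterval, one of the following holds throughout:

- $a_2=0$ and $a_1\ne0$;
- $a_2\neq0$ and there is a double root;
- $a_2\ne0$ and there are two distinct roots.

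In the last case, $p$ follows a single root, because derivatives have the intermediate value property. In every case $(\gamma,\tilde\gamma)$ solves a smooth first-order differential equation, so it is $C^\infty$. ∎

### A-3 Smooth arcs

**Lemma A-5.** *If $\varphi$ maps a $C^\infty$ arc at constant speed onto a $C^\infty$ arc, then (I) or (II) holds.*

*Proof:* Rescale so that both arcs $\gamma,\tilde\gamma$ have unit speed. Let $k,\tilde k$ be their geodesic curvatures, and put $\delta=\tilde\kappa-\kappa$.

The signed distance from $\gamma(s)$ to $\gamma(t)$ is smooth, and equals $(t-s)-k(s)^2(t-s)^3/24+O((t-s)^4)$. So the odd extension of $g$ is smooth, and
$$g(r)=r-\frac{c}{24}r^3+O(r^5),\qquad c=\tilde k(s)^2-k(s)^2.$$
In particular, $c$ is constant. If $k$ is constant, (II) holds. Otherwise, after restricting and reflecting, we may assume that $k$, $\tilde k$ and $|\dot k|$ are bounded below by a positive constant.

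*Step 1: Three equations.* Let $\alpha(s,r)$ be the angle at $\gamma(s)$ between the tangent and the forward chord of length $r$. Let $\tilde\alpha(s,r)$ be the angle of the image chord. Primes denote $\partial_r$ at fixed $s$, and $\tilde J,\tilde T,\tilde u$ are evaluated at $g(r)$. Both angles are smooth up to $r=0$, with
$$\alpha=\frac k2r+\frac{\dot k}{6}r^2+O(r^3),\tag{5}$$
and likewise for $\tilde\alpha$. Put
$$X=\cos^2\alpha,\qquad w=g'\sin\alpha,\qquad \tilde w=\sin\tilde\alpha,\qquad e=1-g'^2.$$

For fixed $t$, the distance $r(s,t)$ satisfies $r_s=-\cos\alpha$ and $r_{ss}=T\sin^2\alpha-k\sin\alpha$. Differentiating $\tilde r=g(r)$ once in $s$ gives $\cos\tilde\alpha=g'\cos\alpha$, so
$$w^2=g'^2(1-X),\qquad \tilde w^2=1-g'^2X,\qquad \tilde w^2-w^2=e.\tag{6}$$
Differentiating twice gives
$$\tilde k\tilde w-kw=H(X):=h-QX,\tag{7}$$
where $h=\tilde T-g'T$ and $Q=g''+g'^2\tilde T-g'T$ depend only on $r$.

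Equality of arc lengths, in polar coordinates about $\gamma(s)$ and $\tilde\gamma(s)$, reads $1+J^2\alpha'^2=g'^2+\tilde J^2\tilde\alpha'^2$. In terms of $X$, this is
$$J^2(1-g'^2X)X'^2-\tilde J^2(1-X)(g'X'+2g''X)^2+4eX(1-X)(1-g'^2X)=0.\tag{8}$$

We will also need the expansions
$$e=\frac c4r^2+O(r^4),\qquad h=\frac{c-2\delta}{6}r+O(r^3),\qquad Q=-\frac{c+\delta}{3}r+O(r^3).\tag{9}$$

*Step 2: The case $c=0$.* Here $\tilde k=k$. The left side of (7) is $ke/(w+\tilde w)=e/r+O(r^4)$. The right side is $H(1)-\delta k^2r^3/12+O(r^4)$. Comparing two values of $s$ with different $k$ gives $\delta=0$. The arcs are then congruent, and (I) holds.

It remains to exclude $c\ne0$. Exchanging the arcs and rescaling both surfaces, we may assume $c=1$. From now on $r>0$ is small.

*Step 3: Nondegeneracy.* By (5), as $r\to0$,
$$\frac w{\tilde w}\to\frac k{\tilde k},\qquad \Big(\frac w{\tilde w}\Big)'\to\frac{\dot k}{3\tilde k^3}\ne0,$$
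uniformly in $s$. Thus $(w/\tilde w)'\ne0$ and $k\tilde w\ne\tilde kw$. By (6) and (7),
$$H(X)^2-e=(k\tilde w-\tilde kw)^2>0.\tag{10}$$

Suppose that $Q$ vanishes identically near $0$. Since $Q=g'\,(\log(g'\tilde J/J))'$, we get $g'\tilde J=J$ and $\tilde u=u$. Then $h=-\delta u/\tilde J$ and $e=-\delta u^2/\tilde J^2$. By (9), $\delta=-1$, so $h^2=e$, contrary to (10). Hence there are intervals arbitrarily close to $0$ on which $Q\ne0$. We take $r$ in these intervals.

*Step 4: Comparing two square roots.* Fix $r$ and let $s$ vary. By (5), $X$ can serve as the parameter. Equation (8) is quadratic in $X'$. Its leading coefficient is
$$A(X)=J^2(1-g'^2X)-\tilde J^2g'^2(1-X),$$
which is not the zero polynomial, since $A(1)=J^2e$. Its discriminant is
$$\Delta=16X(1-X)(1-g'^2X)\,\Lambda(X),\qquad \Lambda(X)=J^2\tilde J^2g''^2X-eA(X).$$

Equation (7) and its $r$-derivative,
$$\frac{\tilde w'}{\tilde w}\,\tilde k\tilde w-\frac{w'}{w}\,kw=h'-Q'X-QX',$$
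form a linear system for $\tilde k\tilde w$ and $kw$. It is nonsingular by Step 3. By (6), its coefficients are rational in $X$ and $X'$. Therefore
$$W:=w\tilde w(k\tilde w-\tilde kw)=\tilde w^2(kw)-w^2(\tilde k\tilde w)$$
has the form $P_1(X)+P_2(X)\sqrt\Delta$ on an interval of values of $X$, with $P_1,P_2$ rational. On the other hand,
$$W^2=g'^2(1-X)(1-g'^2X)(H^2-e)$$
is a nonzero polynomial in $X$. So either $W^2$ is a square in $\mathbb R(X)$, or $W^2\Delta$ is a nonzero square.

The polynomial $H^2-e$ has two simple roots, at which $H$ has opposite signs. If $W^2$ were a square, these roots would be $1$ and $g'^{-2}$. But by (9), $H=r/2+O(r^3)>0$ at both points.

Hence $(H^2-e)X\Lambda$ is a nonzero square. As $\Lambda$ has degree at most one, one root of $H^2-e$ is $0$ and the other is a root of $\Lambda$. That is,
$$h^2=e,\qquad \Lambda(X_*)=0\quad\text{for }X_*=2h/Q.\tag{11}$$

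*Step 5: The equations (11) are incompatible with (10).* Letting $r\to0$ in $h^2=e$ gives $\delta\in\{-1,2\}$. Put
$$\tilde m=-1/h,\qquad m=g'\tilde m,\qquad \mu=\tilde mT-m\tilde T.$$
Then $\tilde m^2-m^2=1$ and $mT-\tilde m\tilde T=1$. It follows that
$$T=\tilde m\mu-m,\qquad \tilde T=m\mu-\tilde m,\qquad J^{-2}-\tilde J^{-2}=\mu^2-1-\delta.$$
Also $\mu=g'-hT\to(5+2\delta)/6$, so $\mu\ne0$.

Differentiating $mT-\tilde m\tilde T=1$ and $g'=m/\tilde m$ gives
$$m'=\frac{m\tilde m(\mu^2-1-\delta)}{\mu},\qquad g''=\frac{m'}{\tilde m^3},\qquad Q=-\frac{(1+\delta)m}{\mu\tilde m^2}.$$
Since $Q\ne0$, we have $\delta=2$ and $X_*=2\mu\tilde m/(3m)$.

Put $N=4m^2+3+\kappa$, which is positive for small $r$. Substitution gives
$$\frac{\tilde m^4\Lambda(X)}{J^2\tilde J^2}=\frac{3m^2(3-\mu^2)}{\mu^2}X+2m\tilde m\mu-N.$$
Thus $\Lambda(X_*)=0$ means that $\mu=6m\tilde m/N$, and so $X_*=4(m^2+1)/N$.

Now (10) reads $Q^2X(X-X_*)>0$, where $0<X<1$. Therefore $X_*<1$, that is,
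$$\kappa>1.\tag{12}$$

Finally, we have
$$T=\frac{m(2m^2+3-\kappa)}{N},\qquad \mu^2=\frac{36m^2(m^2+1)}{N^2},\qquad m'=\frac{N(\mu^2-3)}{6}.$$
The equation $T'=-(T^2+\kappa)$ becomes
$$\frac{dT}{dm}\cdot\frac{N(3-\mu^2)}{6}=T^2+\kappa.$$
Both sides are rational functions of $m$. They agree on an interval, since $T$, and hence $m$, is nonconstant. So they agree at $m=0$, which gives $(3-\kappa)/2=\kappa$. Then $\kappa=1$, contrary to (12). ∎

**Remark A-6.** The lemma depends on the curves being real. Let $D=\operatorname{diag}(1,\omega,\omega^2)$ with $\omega=\exp(2\pi i/3)$, and consider the nonplanar complex curve $x^{\mathsf T}x=1$, $x^{\mathsf T}Dx=0$. The traceless symmetric matrices $xx^{\mathsf T}-\mathrm{Id}/3$ are orthogonal to $D$, which is null for the trace form. So the kernel $(3(x^{\mathsf T}y)^2-1)/2$ has unit diagonal and rank three on the curve. It defines a second curve on the complex sphere, whose distances are a nonlinear function of those of the first.

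### A-4 Circular arcs

**Lemma A-7.** *If (II) holds and (I) fails, then $\mathcal S$ lies on a circle.*

*Proof:* Rescale to unit speed. Let $\Sigma,\tilde\Sigma$ be the two circles, with curvatures $k,\tilde k$. Put $U=k^2+\kappa$ and $\tilde U=\tilde k^2+\tilde\kappa$.

For $z\in\mathbb M$, let $\psi(t)=u(d(z,\Sigma(t)))$. Let $b(t)$ be the normal derivative of $u(d(z,\cdot))$ at $\Sigma(t)$. The Hessian of this function is $1-\kappa u$ times the metric, so $\dot b=-k\dot\psi$. Hence $\nu=b+k\psi$ depends only on $z$, and
$$\ddot\psi=1+k\nu-U\psi,\qquad \dot\psi^2=2\psi-\kappa\psi^2-(\nu-k\psi)^2.\tag{13}$$
We have $\nu\to0$ uniformly as $z$ approaches $\Sigma$. Conversely, if $z$ is close to $\Sigma$ and $\nu=0$, then (13) at the nearest point gives $z\in\Sigma$.

Define $F$ by $\tilde u(g(r))=F(u(r))$. For $z=\Sigma(0)$ on the given arc, both $\psi$ and $\tilde\psi$ are analytic functions of $t^2$ beginning with $t^2/2$. So $F$ is analytic at $0$, with $F(0)=0$, $F'(0)=1$ and $\beta:=F''(0)=(U-\tilde U)/3$.

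Let $E$ be the union of the nondegenerate arcs of $\mathcal S\cap\Sigma$ whose images lie in $\tilde\Sigma$. Each is mapped at unit speed, because $g$ is the same for all of them. Let $z\in\mathcal S$ be within a small fixed distance of $x\in E$. Along the arc near $x$ we have $\tilde\psi=F(\psi)$, and $\psi$ is nonconstant because $\ddot\psi>0$. By (13),
$$F'(\psi)^2\big[2\psi-\kappa\psi^2-(\nu-k\psi)^2\big]=2F-\tilde\kappa F^2-(\tilde\nu-\tilde kF)^2$$
on an interval of small values of $\psi$, and hence identically near $0$. The constant and linear terms give
$$\tilde\nu=\pm\nu,\qquad \beta\nu^2=\nu(k\mp\tilde k).$$

If $\nu\ne0$ and $\beta=0$, then $k^2=\tilde k^2$ and $\kappa=\tilde\kappa$, which gives (I). So $\nu$ has at most two possible nonzero values, independent of $x$ and $z$.

Consequently, for some fixed $\varepsilon>0$, all $z\in\mathcal S$ within $\varepsilon$ of $E$ have $\nu=\tilde\nu=0$. These points lie on $\Sigma$ and map into $\tilde\Sigma$. By (F1) they belong to $E$. Since $\mathcal S$ is connected, $E=\mathcal S$. ∎

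### A-5 From short distances to long distances

Under the hypotheses of Theorem 5, we have now proved (I). Rescale so that $\lambda=1$, and identify $\tilde{\mathbb M}$ with $\mathbb M$. Recall that a distance-preserving map on a subset of $\mathbb M$ extends to an isometry.

Let $R\le\rho$ be maximal such that $g$ is the identity on $[0,R)$. If $R=\operatorname{diam}\mathcal S$, then $\varphi$ preserves all distances, because the diametral pairs are nowhere dense by (F1) and (F2). The theorem follows in this case, so assume $R<\operatorname{diam}\mathcal S$. By Lemma A-1,
$$\tilde d(x,y)\ne d(x,y)\quad\Longrightarrow\quad d(x,y)\ge R\ \text{ and }\ \tilde d(x,y)\ge R.\tag{14}$$
In particular, $\varphi$ agrees with an isometry near each point. Suppose that it does not agree with a single isometry. We show that $\mathcal S$ contains a geodesic segment of length $R$, and that $R=\rho$. This proves both assertions.

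*A segment of length $R$.* Some $x_0\in\mathcal S$ has no neighborhood in $\mathcal S$ contained in a geodesic, since otherwise connectedness would put $\mathcal S$ in one geodesic. Compose with an isometry so that $\varphi$ is the identity near $x_0$. Let $P\ne\mathcal S$ be the set of fixed points, and let $C$ be its component through $x_0$.

By (F1), $C$ is a continuum and contains a limit $p$ of non-fixed points. Near $p$, the map $\varphi$ is a nontrivial isometry with infinitely many fixed points. It is therefore the reflection $z\mapsto z^*$ in a geodesic $\ell$ through $p$. For $y\in P\setminus\ell$ and $z\in\mathcal S\setminus\ell$ near $p$, we have $d(y,z)\ne d(y,z^*)$. By (14),
$$d(y,z)\ge R\quad\text{and}\quad d(y,z^*)\ge R.\tag{15}$$

Letting $z\to p$ gives $d(y,p)\ge R$ on $P\setminus\ell$. As $x_0$ is a limit of such points, $d(x_0,p)\ge R$. Thus $C$ leaves the open ball of radius $R$ about $p$, and lies in $\ell$ inside that ball. It must contain a segment $[p,q]\subset\ell$ of length $R$.

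*The equality $R=\rho$.* Suppose $R<\rho$. The distances in $C$ are preserved and form an interval, so $\operatorname{diam}C\le R$. Hence $C\cap\ell=[p,q]$.

The point $q$ is a limit of $P\setminus\ell$. Otherwise $[p,q]$ would be open in $C$, so that $C=[p,q]$ and $q=x_0$, which is such a limit. It follows that $\varphi$ is the identity near $q$.

We claim that, near one of the two endpoints, all points of $\mathcal S\setminus[p,q]$ are farther than $R$ from the other endpoint. If this fails near $q$, some $y\in P\setminus\ell$ has $d(y,p)=R$. If it fails near $p$, there are $z_j\to p$ off $\ell$ with $d(z_j,q)\le R$. Letting the fixed point in (15) tend to $q$ gives $d(z_j,q)=R$. So $z_j$ and $z_j^*$ approach $p$ perpendicularly to $\ell$, from opposite sides. If both failures occur, then, since $y\notin\ell$, one of $z_j,z_j^*$ is eventually closer than $R$ to $y$. This contradicts (15), and proves the claim.

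Let $B$ be a small closed ball about the endpoint given by the claim. Let $\chi$ be the distance to the other endpoint, as a function on $\mathcal S\cap B$. The map $\varphi$ preserves $\chi$. Since points off $\ell$ accumulate at both endpoints, $\chi$ takes values above $R$ arbitrarily close to $R$.

On $\mathcal S\cap\partial B$, the function $\chi$ omits $R$, and hence an interval $[R,R+\eta]$. If $\chi$ omits two values $r_1<r_2$ of this interval on all of $\mathcal S\cap B$, then $\{r_1<\chi<r_2\}$ is open and closed in $\mathcal S$, and so is empty. Omitted values therefore cannot accumulate at $R$ from above.

So $\chi$ takes every value in some interval $[R,R+\eta')$, and $g$ is the identity there. This contradicts the maximality of $R$, and completes the proof of Theorem 5. ∎
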